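# Belief Revision, Relaxation and the Price of Coherence: General Bounds in Satisfaction Systems, and Applications to Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aiguier, Atif, Bloch and Hudelot revise a knowledge base by relaxing its sentences, step by step, until they agree with the new information. They require the total number of steps to be minimal. They also require coherence: stronger information must never cause a sentence to be relaxed less. We ask by what factor a coherent revision must exceed the minimum, in the worst case over consistent bases of at most $n$ sentences. Our answers hold for every relaxation. We first characterize, by a Helly property, the logics in which the two requirements are compatible on finite consistent bases. In propositional, Horn, first-order and description logics over large enough signatures they are incompatible, and the factor is exactly $n$. For linear inequalities in $d$ real variables there are four regimes: the factor is $1$ for $d=1$, tends to $3$ for $d=2$, is $\Theta(\sqrt n)$ for $d=3$, and is $\Theta(n)$ for $d\ge4$. These bounds are achieved by operators satisfying the first five AGM postulates in the form given by Aiguier et al. If the sixth is also required, the factor is exactly $n$ for every $d\ge2$.

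## 1 Introduction

Belief revision studies how an agent should accept information that contradicts its beliefs. The AGM theory [3] constrains this operation by postulates, which Katsuno and Mendelzon [13] interpreted through orderings of models. Such interpretations now exist for very general logics [1, 6, 7].

Aiguier, Atif, Bloch and Hudelot [1] also give a general way of constructing operators. A *relaxation* $\rho$ weakens a sentence by one step. To revise $T$ by $T'$, one applies $\rho$ some number of times to each sentence of $T$, so that the result is consistent with $T'$. These numbers are subject to two conditions. *Minimality* asks that their sum be as small as possible. *Coherence* asks that none of them decrease when $T'$ is strengthened. A coherent agent that receives its evidence piece by piece never has to take back a concession.

The two conditions can clash. Let $T=\{p,q\}$. The information $\neg p\vee\neg q$ forces the agent to relax one of its sentences, say $p$. If the information is then strengthened to $p\wedge\neg q$, coherence keeps $p$ relaxed, whereas minimality relaxes only $q$. It is noted in [1, Sections 3.3 and 4.4] that coherence may force additional relaxation, but the amount is not studied. Here we ask: **how much more than necessary must a coherent agent give up?**

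We call the worst-case factor, over consistent bases of at most $n$ sentences, the *price of coherence*. The table gives its value for every relaxation. In the middle column, the operators satisfy Postulates (G1)–(G5) of [1]. In the last column they must also satisfy (G6).

| Logic | Price of coherence | With (G6) |
|---|---|---|
| Propositional, Horn, first-order, $\mathcal{ALC}$ (large enough signature) | $n$ | $n$ |
| Linear equations in $d$ variables | $\min(n,d)$ | $\min(n,d)$ |
| Linear inequalities in $\mathbb R$ | $1$ | $1$ |
| Linear inequalities in $\mathbb R^2$ | at most $3$, with limit $3$ | $n$ |
| Linear inequalities in $\mathbb R^3$ | $\Theta(\sqrt n)$ | $n$ |
| Linear inequalities in $\mathbb R^d$, $d\ge4$ | $\Theta(n)$ | $n$ |

The first three rows follow from general results, which also determine when the operators defined in [1] exist on finite consistent bases. The last three rows are the main result. Linear inequalities are a natural test case, since the morphological dilations that inspired relaxation act on them by moving a bound.

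Section 2 recalls the framework. Section 3 defines the price of coherence and bounds it in arbitrary satisfaction systems. Section 4 treats linear inequalities, within a larger class of convex logics. Section 5 discusses related work.

## 2 Satisfaction systems and relaxations

### 2.1 Definitions and examples

**Definition 1 (Satisfaction system).** A *satisfaction system* $\mathcal R=(Sen,Mod,\models)$ is given by a set of sentences, a class of models, and a satisfaction relation between them.

A *knowledge base* is a set $T\subseteq Sen$, and $Mod(T)$ is the class of its models. As in [1], $Triv$ is the class of models that satisfy every sentence, and $T$ is *consistent* if $[T]=Mod(T)\setminus Triv$ is nonempty.

**Definition 2 (Relaxation [1]).** A *relaxation* is a map $\rho:Sen\to Sen$ such that, for every $\varphi$, we have $Mod(\varphi)\subseteq Mod(\rho(\varphi))$ and some iterate $\rho^j(\varphi)$ is a tautology.

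**Example 1.** We use the systems **PL**, **HCL**, **FOL** and **DL** of [1] (propositional, Horn and first-order logic, and $\mathcal{ALC}$), and two more families, where $d\ge1$.

- In $\mathbf{EQ}_d$, the models are the points of $F^d$ for a field $F$, and the sentences are the equations $a\cdot x=b$.
- In $\mathbf{LIN}_d$, the models are the points of $\mathbb R^d$, and the sentences are the inequalities $a\cdot x\le b$ with real coefficients.

Sending every sentence to a tautology is a relaxation, which amounts to deletion. In $\mathbf{LIN}_d$, another relaxation dilates a half-space by the unit ball, replacing $b$ by $b+\|a\|$. To meet Definition 2, it returns a tautology when $a=0$ or when $b/\|a\|$ exceeds a fixed bound.

### 2.2 Revision based on relaxation

From now on $\rho$ is an arbitrary relaxation, and the base $T$ to be revised is **finite and consistent**. The new information $T'$ may be infinite.

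**Notation.** For $K\in\mathbb N^T$, let $\rho^K(T)=\{\rho^{K_\varphi}(\varphi):\varphi\in T\}$ and $\sum K=\sum_\varphi K_\varphi$. Vectors are compared componentwise. For a model $M$, let $\delta_\varphi(M)$ be the least $j$ with $M\models\rho^j(\varphi)$. We call $\sum\delta(M)$ the *cost* of $M$.

The base $\rho^K(T)\cup T'$ is consistent exactly when $\delta(M)\le K$ for some $M\in[T']$. For consistent $T'$, the least number of steps needed is therefore
$$\mathrm{opt}(T')=\min_{M\in[T']}\sum\delta(M).$$

**Definition 3 (Scheme).** A *scheme* for $T$ assigns to each consistent $T'$ a vector $K(T')\in\mathbb N^T$ such that
$$T\circ T'=\rho^{K(T')}(T)\cup T'$$
is consistent. For inconsistent $T'$ we put $T\circ T'=T'$. The scheme is

- *minimal* if $\sum K(T')=\mathrm{opt}(T')$ for all consistent $T'$;
- *coherent* if $K(T'')\le K(T')$ whenever $T'$ is consistent and $Mod(T')\subseteq Mod(T'')$.

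Consistency, minimality and coherence are Conditions 1, 2 and 3 in the definition of a *revision operator over $\rho$* in [1, Section 3.3]. The relation $T''\sqsubseteq T'$ used there is equivalent to $Mod(T')\subseteq Mod(T'')$.

## 3 The price of coherence in satisfaction systems

### 3.1 Coherence and AGM postulates

We use the postulates in the form of [1].

- **(G1)** $T\circ T'$ is consistent whenever $T'$ is.
- **(G2)** $Mod(T\circ T')\subseteq Mod(T')$.
- **(G3)** $T\circ T'=T\cup T'$ whenever $T\cup T'$ is consistent.
- **(G4)** $Mod(T\circ T')$ depends on $T'$ only through $Mod(T')$.
- **(G5)** $Mod((T\circ T')\cup T'')\subseteq Mod(T\circ(T'\cup T''))$.
- **(G6)** The converse inclusion holds whenever $(T\circ T')\cup T''$ is consistent.

Call a scheme *stable* if $K(T'\cup T'')=K(T')$ whenever $(T\circ T')\cup T''$ is consistent. A stable scheme clearly satisfies (G5) and (G6).

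**Definition 4 (Price of coherence).** The *ratio* of a scheme is the least $c\ge1$ such that $\sum K(T')\le c\cdot\mathrm{opt}(T')$ for all consistent $T'$, or $\infty$ if there is none. We put
$$\mathrm{price}_\rho(n)=\sup_{T\text{ consistent},\ |T|\le n}\ \inf\{\text{ratio of }K: K\text{ a coherent scheme for }T\}.$$
We define $\mathrm{price}^+_\rho(n)$ in the same way, using only the coherent schemes that satisfy (G6).

**Proposition 1.** *A coherent scheme of finite ratio satisfies (G1)–(G5). Moreover, every finite consistent base has a minimal scheme that satisfies (G1)–(G6).*

*Proof.* Every scheme satisfies (G1) and (G2). A finite ratio gives $K(T')=0$ when $\mathrm{opt}(T')=0$, hence (G3). Coherence gives equal vectors for equivalent inputs, hence (G4). If $T'\cup T''$ is consistent, coherence also gives $K(T')\le K(T'\cup T'')$, hence (G5). Otherwise both sides of (G5) are $Triv$.

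For the second claim, order $\mathbb N^T$ by the sum, breaking ties lexicographically. Let $K(T')$ be the first vector of the form $\delta(M)$ with $M\in[T']$. This scheme is minimal and depends only on $[T']$. Every model in $[T\circ T']$ has vector exactly $K(T')$, so the scheme is stable. ∎

Thus the postulates alone never force a non-minimal revision. The losses measured below arise only when coherence is required.

### 3.2 General bounds and existence of operators

**Definition 5 (Conflict and independence).** Let $E$ be a finite consistent set of sentences.

- $E$ is a *conflict* if, for some $T'$, the set $E\cup T'$ is inconsistent while $(E\setminus\{\varphi\})\cup T'$ is consistent for every $\varphi\in E$.
- $E$ is *independent* if none of its members is a consequence of the others.

Let $\mathrm{conf}(\mathcal R)$ and $\mathrm{ind}(\mathcal R)$ be the suprema of the sizes of such sets, taken to be at least $1$.

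**Theorem 1.** *For every satisfaction system, every relaxation and every $n\ge1$,*
$$\min(n,\mathrm{conf}(\mathcal R))\le\mathrm{price}_\rho(n)\le\mathrm{price}^+_\rho(n)\le\min(n,\mathrm{ind}(\mathcal R)).$$

*Proof.* *Lower bound.* Let $m=\min(n,\mathrm{conf}(\mathcal R))$. We may assume $m\ge2$. By moving sentences of a larger conflict into $T'$, we obtain a conflict $E=\{\varphi_1,\dots,\varphi_m\}$ with witness $T'$.

Consider the vectors $J$ for which $\rho^J(E)\cup T'$ is inconsistent. They include $0$. They are finite in number, because turning any one $\varphi_i$ into a tautology restores consistency. Take a maximal such $J$, and put $\psi_i=\rho^{J_i}(\varphi_i)$.

By maximality, some $M_i\in[T']$ satisfies $\rho(\psi_i)$ and all $\psi_j$ with $j\ne i$. This model must violate $\psi_i$. Hence $T=\{\psi_1,\dots,\psi_m\}$ is a consistent base of $m$ distinct sentences, for which each $M_i$ has cost $1$.

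Let $K$ be a coherent scheme for $T$. For each proper subset $S$ of $T$, the input $T'\cup S$ is consistent and has optimum $1$. Since $T\cup T'$ is inconsistent, $K(T'\cup S)$ is positive at some sentence outside $S$. Start with $S=\emptyset$ and add such a sentence $m-1$ times. By coherence, the final vector $K(T'\cup S)$ is positive on $S$. It is also positive on the remaining sentence. So the ratio is at least $m$.

*Upper bound.* Let $K^t$ be the componentwise maximum of the vectors $\delta(M)$ over the nontrivial models of cost at most $t$. Then $0=K^0\le K^1\le\cdots$. Put $K(T')=K^t$ for the least $t$ that makes $\rho^{K^t}(T)\cup T'$ consistent. This scheme is coherent and stable, and $t\le\mathrm{opt}(T')$.

Suppose $K^t\neq0$. Choose a smallest family $M_1,\dots,M_q$ of models of cost at most $t$ whose vectors have maximum $K^t$. For each $i$ there is a coordinate $\varphi_i$ at which this maximum is positive and is attained by $M_i$ alone. In particular $q\le n$.

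The sentence $\rho^{K^t_{\varphi_i}-1}(\varphi_i)$ is violated by $M_i$ and satisfied by the other $M_j$. These $q$ consequences of $T$ are therefore independent. So
$$\sum K^t\le qt\le\min(n,\mathrm{ind}(\mathcal R))\,t.\qquad∎$$

**Theorem 2.** *For every relaxation, the following are equivalent:*

1. *every finite consistent base has a scheme that is both minimal and coherent;*
2. *every consistent base of at most two sentences has one;*
3. $\mathrm{conf}(\mathcal R)=1$.

*In this case $\mathrm{price}_\rho(n)=\mathrm{price}^+_\rho(n)=1$ for all $n$.*

*Proof.* Clearly (1) implies (2), and (2) implies (3) by Theorem 1.

Assume (3). Let $K_\varphi(T')$ be the least $j$ such that $\{\rho^j(\varphi)\}\cup T'$ is consistent. Suppose that $\rho^{K(T')}(T)\cup T'$ were inconsistent. A minimal subset of $\rho^{K(T')}(T)$ inconsistent with $T'$ would then be a conflict with at least two elements, contrary to (3). So $K$ is a scheme. It is clearly coherent. It is minimal because every vector that restores consistency is at least $K(T')$.

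Finally, as observed in [1], a minimal coherent scheme is stable. Indeed, if $(T\circ T')\cup T''$ is consistent, then $K(T')\le K(T'\cup T'')$ and the two vectors have the same sum. ∎

### 3.3 Applications

**Corollary 1.** *For every relaxation, $\mathrm{price}_\rho(n)=\mathrm{price}^+_\rho(n)=n$ in each of the following systems:*

- ***PL** with at least $n$ variables;*
- ***HCL** with at least $n+1$ variables;*
- ***FOL** with a constant and at least $n$ unary predicates of its sort;*
- ***DL** with at least $n$ concept names.*

*In $\mathbf{EQ}_d$, both prices equal $\min(n,d)$.*

*Proof.* In **PL** and **FOL**, take $n$ distinct ground atoms, and let $T'$ deny their conjunction. In **DL**, take the assertions $a:A_i$ and $T'=\{A_1\sqcap\dots\sqcap A_n\sqsubseteq\bot\}$. In **HCL**, take the facts $p_1,\dots,p_n$, and let $T'$ contain $p_1\wedge\dots\wedge p_n\Rightarrow q$ for every variable $q$. The only model of the union is then the all-true valuation, which is trivial. In each case we have a conflict of size $n$.

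In $\mathbf{EQ}_d$, the equations $x_i=0$ form a conflict with witness $\{x_1+\dots+x_d=1\}$. An independent set of equations has linearly independent left-hand sides, so it has at most $d$ elements. Theorem 1 gives all the claims. ∎

In particular, in **PL** with two variables, no operator meets all three conditions of [1], whatever the relaxation. The theorem of [1] that such operators satisfy the postulates is vacuous there.

## 4 The price of coherence for linear inequalities

In $\mathbf{LIN}_d$, conflicts have size at most $d$ by Helly's theorem. For $d\ge2$, independent sets are arbitrarily large, as the sides of a polygon show. Theorem 1 therefore leaves the whole range from a constant to $n$. We work in a setting that also allows other convex constraints.

**Definition 6 (Convex system).** A *convex system of dimension $d$* is a satisfaction system with $Mod=\mathbb R^d$ in which every sentence defines a closed convex set, and every closed half-space is defined by some sentence. It has *width $k$* if every consistent sentence defines an intersection of at most $k$ closed half-spaces.

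A convex system has no trivial model. The system $\mathbf{LIN}_d$ is convex and has width $1$.

**Theorem 3.** *Let $\rho$ be any relaxation of a convex system of dimension $d$.*

1. *If $d=1$, then $\mathrm{price}_\rho(n)=\mathrm{price}^+_\rho(n)=1$.*
2. *If $d=2$, then $\mathrm{price}_\rho(n)\le3$ and $\lim_{n\to\infty}\mathrm{price}_\rho(n)=3$.*
3. *If $d=3$, then $\mathrm{price}_\rho(n)\ge\sqrt n$. If the system has width $k$, then also $\mathrm{price}_\rho(n)\le306\,k\sqrt n$.*
4. *If $d\ge4$, then $n/4\le\mathrm{price}_\rho(n)\le n$.*
5. *If $d\ge2$, then $\mathrm{price}^+_\rho(n)=n$.*

Part 1 follows from Theorem 2, since finitely many pairwise intersecting intervals have a common point. The upper bounds in parts 4 and 5 follow from Theorem 1. The remaining bounds are Propositions 2–5.

**Notation.** A *step* is a pair $u=(\varphi,j)$ such that $\varphi\in T$ and $\rho^j(\varphi)$ is not a tautology. Let $U$ be the finite set of steps, and put
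$$C_u=Mod(\rho^j(\varphi)),\qquad V(x)=\{u\in U:x\notin C_u\}.$$
We say that $x$ *violates* the steps in $V(x)$. Since $V(x)=\{(\varphi,j):j<\delta_\varphi(x)\}$, the cost of $x$ is $|V(x)|$. We fix a model $o$ of $T$, so that $V(o)=\emptyset$. By convexity,
$$y\in\mathrm{conv}\{x_1,\dots,x_m\}\ \Longrightarrow\ V(y)\subseteq V(x_1)\cup\dots\cup V(x_m).\tag{1}$$

### 4.1 The upper bound in the plane

In the plane it suffices to accumulate the concessions made by any minimal scheme.

**Proposition 2.** *In a convex system of dimension $2$, every finite consistent base has a coherent scheme of ratio at most $3$.*

*Proof.* For each consistent $T'$, choose a model $m(T')$ of least cost. Let $K(T')$ be the componentwise maximum of the vectors $\delta(m(T''))$ over all $T''$ with $Mod(T')\subseteq Mod(T'')$. This is a coherent scheme, and $\sum K(T')$ is the size of the union of the corresponding sets $V(m(T''))$.

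Fix $T'$ and put $x=m(T')$. Call a point $z$ a *record* if no point of the segment $[x,z]$ has smaller cost than $z$. Each $m(T'')$ above is a record. It therefore suffices to show that the records together violate at most $3|V(x)|$ steps.

This is clear if $V(x)=\emptyset$. Otherwise $x\ne o$. Fix one of the two closed half-planes bounded by the line $ox$. Let $W$ be the set of steps outside $V(x)$ that are violated by some record in this half-plane. We prove that $|W|\le|V(x)|$.

Assume $W\neq\emptyset$, and take a smallest family $z_1,\dots,z_q$ of records in the half-plane whose violated steps cover $W$. Each $z_i$ violates a step that $o$, $x$ and the other $z_j$ do not violate. By (1),
$$z_i\notin\mathrm{conv}(\{o,x\}\cup\{z_j:j\ne i\}).\tag{2}$$
Hence the angles $\angle xoz_i$ are distinct. None equals $\pi$, since otherwise $o\in[x,z_i]$ and the record $z_i$ would have cost $0$. Number the points by increasing angle.

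For $i<q$, the ray from $o$ through $z_i$ meets $[x,z_{i+1}]$ in a point $y$. By (2), $z_i\notin[o,y]$, so $y\in[o,z_i]$. Then (1) gives
$$V(y)\subseteq V(z_i)\cap\big(V(x)\cup V(z_{i+1})\big).$$
As $z_{i+1}$ is a record, $|V(y)|\ge|V(z_{i+1})|$. Therefore
$$\big|V(z_i)\setminus(V(x)\cup V(z_{i+1}))\big|\le|V(z_i)|-|V(z_{i+1})|.$$
Count each step of $W$ at the last $z_i$ that violates it. We obtain
$$|W|\le\sum_{i<q}\big(|V(z_i)|-|V(z_{i+1})|\big)+|V(z_q)|=|V(z_1)|\le|V(x)|.$$
The two half-planes and $V(x)$ itself thus contribute at most $3|V(x)|$ steps. ∎

### 4.2 The upper bound in dimension three

In this subsection the system has dimension $3$ and width $k$, and $|T|\le n$. The number of steps is not bounded in terms of $n$, so our estimates must not depend on it.

We first attach a coherent scheme to every weighting of the steps. We then show that, for any distribution of the models, some weighting is good on average. The minimax theorem turns this into a worst-case bound.

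Say that $E\subseteq U$ *excludes* a set $A\subseteq\mathbb R^3$ if every point of $A$ violates a step of $E$.

**Lemma 1.** *Let $A$ be nonempty and convex, and let $E$ be minimal among the sets that exclude $A$. Then $|E|\le3$, and some point of $A$ violates all the steps of $E$.*

*Proof.* By Helly's theorem, some four or fewer of the sets $A$ and $C_u$ ($u\in E$) have empty intersection. One of them is $A$, since $o$ lies in every $C_u$. So $|E|\le3$.

Write $C_u=\{g_u\le0\}$ with $g_u$ convex and continuous. By minimality, for each $u\in E$ there is a point $x_u\in A$ that lies in $C_v$ for all $v\in E\setminus\{u\}$. Let $y$ minimize $\max_{u\in E}g_u$ on $\mathrm{conv}\{x_u:u\in E\}$. The minimum $\gamma$ is positive. If $g_v(y)<\gamma$ for some $v\in E$, a small move from $y$ towards $x_v$ makes all the $g_u$ smaller than $\gamma$, which is impossible. So $g_u(y)=\gamma>0$ for all $u\in E$. ∎

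Let $\mathcal V=\{V(x):x\in\mathbb R^3\}$, a finite set. For a map $D:\mathcal V\to\mathcal P(U)$ and a nonempty convex set $A$, put
$$D[A]=\bigcap_{x\in A}D(V(x)).$$
Call $D$ *admissible* if every such $A$ contains a point $y$ with $V(y)\subseteq D[A]$. Equivalently, $U\setminus D[A]$ never excludes $A$.

Let $\omega$ be a positive weight function on $U$, extended additively to sets. For $u,v\in U$, possibly equal, put
$$\Lambda(u,v)=\min\{\omega(V):V\in\mathcal V,\ u,v\in V\},$$
with $\min\emptyset=\infty$ and $1/\infty=0$.

**Lemma 2.** *The following map is admissible:*
$$D_\omega(V)=\Big\{v\in U:\ \sum_{u\in V}\frac{\omega(u)}{\Lambda(u,v)}\ge\frac13\Big\}.$$

*Proof.* Suppose that $U\setminus D_\omega[A]$ excludes $A$. For each $v$ in this set, choose $x_v\in A$ with $v\notin D_\omega(V(x_v))$. Among the nonempty sets $E\subseteq U\setminus D_\omega[A]$ that exclude $A_E=\mathrm{conv}\{x_v:v\in E\}$, take a minimal one.

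No proper subset $E'$ of $E$ excludes $A_E$, for it would be nonempty and would exclude $A_{E'}$. By Lemma 1, $|E|\le3$ and some $y\in A_E$ violates all of $E$. Thus $\Lambda(u,v)\le\omega(V(y))$ for all $u\in V(y)$ and $v\in E$. Using (1),
$$1=\sum_{u\in V(y)}\frac{\omega(u)}{\omega(V(y))}\le\sum_{v\in E}\ \sum_{u\in V(y)\cap V(x_v)}\frac{\omega(u)}{\Lambda(u,v)}<\frac{|E|}3\le1,$$
a contradiction. ∎

The next lemma rests on a well-known planarity property of half-spaces in $\mathbb R^3$ (compare [17]).

**Lemma 3.** *For $S\subseteq U$, at most $3k^2|S|$ two-element sets have the form $V(y)\cap S$.*

*Proof.* Regard these sets as the edges of a graph on $S$, and choose a witness $y$ for each edge.

First suppose that each $C_u$ is a half-space. Enlarge the half-spaces slightly, without changing which witnesses they contain, so that $o$ is interior to all of them and no witness is on a boundary. With $o$ as origin, they have the form $\{x:a_u\cdot x\le1\}$. After a further small perturbation, any three or fewer of the $a_u$ are linearly independent.

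Draw each edge $uv$ as the radial projection of $[a_u,a_v]$ onto the unit sphere. By linear independence, no edge passes through another vertex, and adjacent edges meet only at their common end.

Suppose that disjoint edges $uv$ and $u'v'$ meet. Up to exchanging them, there are $a\in[a_u,a_v]$ and $\lambda\ge1$ with $\lambda a\in[a_{u'},a_{v'}]$. The witness $y$ of $uv$ satisfies $\lambda a\cdot y>1$. It therefore violates $u'$ or $v'$, a contradiction. So the graph is planar and has at most $3|S|$ edges.

In general, replace each $C_u$ by one of its at most $k$ defining half-spaces, chosen uniformly and independently. Each edge remains an edge with probability at least $1/k^2$, and the bound follows. ∎

The following inequality is the source of the square root.

**Lemma 4.** *For every positive weight function $\omega$,*
$$\sum_{u,v\in U}\frac1{\Lambda(u,v)}\le24\,k\sqrt{2n}\ \sum_{u\in U}\frac1{\omega(u)}.$$

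*Proof.* For $t>0$, let $U_t=\{u:\Lambda(u,u)\le t\}$. Let $N(t)$ be the number of ordered pairs with $\Lambda(u,v)\le t$. Both members of such a pair lie in $U_t$. Let $H(t)$ be the largest size of a set of steps of total weight at most $t$.

*(a) We have $|U_t|\le H(nt)$.* For each $\varphi$ that has a step in $U_t$, take the largest $j$ with $(\varphi,j)\in U_t$. Some $V\in\mathcal V$ of weight at most $t$ contains $(\varphi,j)$, and hence all of $(\varphi,0),\dots,(\varphi,j)$. Summing over $\varphi$ gives $\omega(U_t)\le nt$.

*(b) Every nonempty $S\subseteq U_t$ contains a step $u$ with $\omega(\{v\in S:\Lambda(u,v)\le t\})\le18k^2t$.* We use the sampling method of Clarkson and Shor [5]. Put $s_u=\omega(u)/t\le1$, and sample each $u\in S$ independently with probability $s_u/(1+s_u)$.

Let $u\ne v$ in $S$ belong to a set $V\in\mathcal V$ of weight at most $t$. The sample meets $V$ in exactly $\{u,v\}$ with probability
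$$s_us_v\prod_{w\in V\cap S}(1+s_w)^{-1}\ge s_us_v/e.$$
Apply Lemma 3 to the sample and take expectations. This gives
$$\sum_{u\in S}s_u\sum_{\substack{v\in S\setminus\{u\}\\ \Lambda(u,v)\le t}}s_v\le6ek^2\sum_{u\in S}s_u.$$
So the inner sum is at most $6ek^2$ for some $u$. Claim (b) follows from $6ek^2+1\le18k^2$.

*(c) Summation over $t$.* Remove the steps of $U_t$ one at a time, each time choosing a step given by (b). Together with (a), this yields $N(t)\le2H(nt)H(18k^2t)$. By the Cauchy–Schwarz inequality and a change of variables,
$$\sum_{u,v}\frac1{\Lambda(u,v)}=\int_0^\infty N(t)\,\frac{dt}{t^2}\le2\sqrt{18k^2n}\int_0^\infty H(t)^2\,\frac{dt}{t^2}.$$

*(d) The last integral is at most $4\sum_u1/\omega(u)$.* This is a form of Knopp's inequality [14], and we recall its proof. List the weights as $\omega_1\le\omega_2\le\cdots$, and put $\Omega_j=\omega_1+\dots+\omega_j$. Then $H(t)=|\{j:\Omega_j\le t\}|$, so the integral equals $\sum_j(2j-1)/\Omega_j$.

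By Cauchy–Schwarz, $(j(j+1)/2)^2\le\Omega_j\sum_{i\le j}i^2/\omega_i$. Hence
$$\frac{2j-1}{\Omega_j}\le4\Big(\frac1{j^2}-\frac1{(j+1)^2}\Big)\sum_{i\le j}\frac{i^2}{\omega_i}.$$
Summing over $j$ proves (d). Finally, $8\sqrt{18k^2n}=24k\sqrt{2n}$. ∎

**Proposition 3.** *In a convex system of dimension $3$ and width $k$, every consistent base of at most $n$ sentences has a coherent scheme of ratio at most $306\,k\sqrt n$.*

*Proof.* Put $c=72k\sqrt{2n}$. Let $\mu$ be a probability distribution on $\mathcal V$ with full support. Every step is violated by some point, so we can define weights by
$$\frac1{\omega(u)}=\sum_{V\ni u}\mu(V).$$
By the definition of $D_\omega$ and Lemma 4,
$$\sum_V\mu(V)\,|D_\omega(V)|\le3\sum_V\mu(V)\sum_{v\in U}\sum_{u\in V}\frac{\omega(u)}{\Lambda(u,v)}=3\sum_{u,v}\frac1{\Lambda(u,v)}\le c\sum_V\mu(V)\,|V|.$$

Consider the finite zero-sum game in which one player chooses an admissible map $D$, the other chooses $V\in\mathcal V$, and the first pays $|D(V)|-c|V|$. By Lemma 2, the first player can keep the expected payment at most $0$ against every $\mu$ of full support. By continuity, the same holds against every $\mu$. The minimax theorem gives a random admissible map $D$ such that $\mathbb E|D(V)|\le c|V|$ for all $V\in\mathcal V$. Define
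$$D^*(V)=\{u:\Pr[u\in D(V)]\ge1/3\}.$$
Then $|D^*(V)|\le3c|V|$.

We check that $D^*$ is admissible. Otherwise, by Lemma 1, some nonempty convex set $A$ is excluded by a set $E\subseteq U\setminus D^*[A]$ with $|E|\le3$. For each admissible $D$, the set $D[A]$ meets $E$. So some $u\in E$ lies in $D[A]$ with probability at least $1/3$. Then $u\in D^*[A]$, a contradiction.

For consistent $T'$, let $K_\varphi(T')$ be the number of steps $(\varphi,j)$ in $D^*[Mod(T')]$. This is a scheme because $D^*$ is admissible. It is coherent because $D^*[A]$ grows when $A$ shrinks. If $x$ is a model of $T'$ of least cost, then
$$\sum K(T')\le|D^*(V(x))|\le3c\cdot\mathrm{opt}(T').$$
It remains to note that $3c=216\sqrt2\,k\sqrt n\le306\,k\sqrt n$. ∎

### 4.3 Lower bounds

An arbitrary relaxation may move different half-spaces by very different amounts. The next lemma finds a base and a region in which it nevertheless acts as deletion.

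**Lemma 5.** *Let $\rho$ be a relaxation of a convex system of dimension $d$. Let $\mathbb A$ be a real affine space of dimension at most $d$. Let $g_1,\dots,g_n$ be affine functions on $\mathbb A$, not necessarily distinct, that are strictly increasing in one common direction. Let $Q\subseteq\mathbb A$ be finite, and let $\varepsilon>0$.*

*Then $\mathbb A$ can be affinely embedded in $\mathbb R^d$ so that, for some consistent base of $n$ distinct sentences $\varphi_i$ and some affine functions $\tilde g_i$:*

1. *a point $x\in\mathbb A$ satisfies $\varphi_i$ if and only if $\tilde g_i(x)\le0$;*
2. *$|\tilde g_i-g_i|<\varepsilon$ on $Q$;*
3. *every point of $\mathrm{conv}\,Q$ satisfies every $\rho(\varphi_i)$.*

*Proof.* After adding unused coordinates, we may assume $\dim\mathbb A=d$. Choose coordinates $(z,h)\in\mathbb R^{d-1}\times\mathbb R$ in which $g_i=c_i(h-q_i(z))$, with $c_i>0$ and $q_i$ affine.

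For an affine function $p$ on $\mathbb R^{d-1}$, let $B_p=\{(z,h):h\le p(z)\}$. Iterate $\rho$ on a sentence that defines $B_p$, and let $\varphi_p$ be the last iterate that still defines $B_p$. Then $Mod(\rho(\varphi_p))$ is a closed convex set that strictly contains $B_p$. It therefore contains $B_{p+1/j}$ for some integer $j\ge1$.

Let $P_j$ be the set of those $p$ for which $B_{p+1/j}\subseteq Mod(\rho(\varphi_p))$. The sets $P_j$ cover the space of affine functions. By Baire's theorem, some $P_j$ is dense in an open ball. Let $p_0$ be its center.

Choose $\lambda>0$ so small that every $p_0+\lambda q_i$ lies in this ball, and that $\lambda(h-q_i(z))<1/j$ for all $i$ and all $(z,h)\in Q$. Embed $\mathbb A$ by
$$(z,h)\mapsto(z,\ p_0(z)+\lambda h).$$
Choose distinct functions $p_i=p_0+\lambda\tilde q_i$ in $P_j$, with $\tilde q_i$ close to $q_i$. Put $\varphi_i=\varphi_{p_i}$ and $\tilde g_i=c_i(h-\tilde q_i(z))$.

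Property 1 holds by construction. If the $\tilde q_i$ are close enough to the $q_i$, then Property 2 holds and the image of $Q$ lies in every $B_{p_i+1/j}$, which gives Property 3. The base is consistent because $(0,h)$ satisfies it for sufficiently negative $h$. ∎

We shall use as inputs only nonempty polytopes $A\subseteq\mathrm{conv}\,Q$. Each is defined by a finite knowledge base, and a coherent scheme assigns it a well-defined vector $K(A)$. Let $S(A)$ be the set of sentences at which $K(A)$ is positive. By Lemma 5:

- the cost of a point of $A$ is the number of sentences it violates;
- the models of $T\circ A$ are the points of $A$ that satisfy every sentence of $T$ outside $S(A)$.

By coherence, $A\subseteq A'$ implies $S(A')\subseteq S(A)$.

**Lemma 6.** *Let $G$ be a finite graph. Let $\mathbb A$ be an affine space, of dimension at most $d$, of real functions on a set containing the vertices of $G$. Assume that some direction of $\mathbb A$ is a function positive at all vertices. Assume also that each vertex $u$ has a function $f_u\in\mathbb A$ that is negative at $u$ and positive at the other vertices, and that*
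$$f_u(u)f_v(v)>f_u(v)f_v(u)\quad\text{for every edge }uv.\tag{3}$$
*Give the vertices positive integer weights $w_u$ with sum $n$. Then, for every relaxation of a convex system of dimension $d$,*
$$\mathrm{price}_\rho(n)\ge\min_{\text{orientations of }G}\ \max_u\Big(1+\sum_{u\to v}\frac{w_v}{w_u}\Big).$$

*Proof.* For each edge $uv$, condition (3) lets us choose $\lambda$ with
$$\frac{f_u(v)}{|f_v(v)|}<\lambda<\frac{|f_u(u)|}{f_v(u)}.$$
Then $f_{uv}=(f_u+\lambda f_v)/(1+\lambda)$ is negative at both $u$ and $v$.

Apply Lemma 5 to $w_u$ copies of the function $f\mapsto-f(u)$ for each vertex $u$. Let $Q$ consist of all the $f_u$ and $f_{uv}$, and take $\varepsilon$ small enough to preserve all signs on $Q$. We call the resulting sentences the copies of $u$.

Every point of $[f_u,f_{uv}]$ violates all copies of $u$, and every point of $[f_{uv},f_v]$ violates all copies of $v$. So, for any coherent scheme, $S([f_u,f_v])$ contains all copies of one endpoint. Orient the edge towards such an endpoint. By coherence, $S(\{f_u\})$ contains the copies of all out-neighbors of $u$. It also contains the copies of $u$. Since $f_u$ has cost $w_u$, the bound follows. ∎

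We apply this lemma to a path, a star and a complete bipartite graph.

**Proposition 4.** *For every relaxation of a convex system of dimension $d$, we have $\sup_n\mathrm{price}_\rho(n)\ge3$ if $d\ge2$, $\mathrm{price}_\rho(n)\ge\sqrt n$ if $d\ge3$, and $\mathrm{price}_\rho(n)\ge n/4$ if $d\ge4$.*

*Proof.* *Dimension 2.* Let $\mathbb A$ be the space of monic quadratic polynomials, which has the constant $1$ as a direction. Let $G$ be the path $1,\dots,m$, and put $f_u(z)=(z-u)^2-3/4$. Condition (3) reads $9/16>1/16$.

Put $\theta=\pi/(m+1)$ and $w_u=\lceil N\sin u\theta\rceil$. Every orientation of a path has a vertex $u$ with no incoming edge. As $N\to\infty$, the quantity in Lemma 6 for such a vertex tends to
$$1+\frac{\sin(u-1)\theta+\sin(u+1)\theta}{\sin u\theta}=1+2\cos\theta.$$
Now let $m\to\infty$.

*Dimension 3.* We may assume $n\ge2$. Let $\mathbb A$ consist of the functions $\|z\|^2+\ell(z)$ on $\mathbb R^2$, with $\ell$ affine. Put $w=\lfloor\sqrt n\rfloor$. Let $G$ be the star with center $0$, of weight $w$, whose leaves are $n-w$ distinct unit vectors, each of weight $1$.

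Choose $\eta>0$ such that $2\eta$ is less than every squared distance between distinct vertices. Put
$$f_0(z)=\|z\|^2-1+\eta,\qquad f_v(z)=\|z-v\|^2-2\eta\quad\text{for each leaf }v.$$
The signs are as required, and (3) reads $2\eta(1-\eta)>\eta(1-2\eta)$. If some edge points to the center, its leaf gives the value $1+w>\sqrt n$. Otherwise the center gives $n/w\ge\sqrt n$.

*Dimension 4.* Let $\mathbb A$ consist of the polynomials $f$ of degree at most $4$ with $f(-1)=1$. It has $z+1$ as a direction. The vertices are $4,4^2,\dots,4^n$. Call the first $\lfloor n/2\rfloor$ of them *small* and the others *large*, and join every small vertex to every large one.

Put $h_u(z)=(z-u/3)(z-3u)$. Then $h_u(u)=-\frac43u^2$. For vertices $u<v$, both $h_u(v)$ and $h_v(u)$ lie in the interval $(0,v^2)$. Let $f_u=h_u$ for small $u$, and $f_v=z^2h_v$ for large $v$. For $u$ small and $v$ large,
$$f_u(u)f_v(v)=\tfrac{16}9u^2v^4>u^2v^4>f_u(v)f_v(u).$$
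Dividing each polynomial by its positive value at $-1$ puts it in $\mathbb A$, and preserves the signs and (3). In any orientation some vertex has out-degree at least $\lfloor n^2/4\rfloor/n$. With unit weights, Lemma 6 gives $1+\lfloor n^2/4\rfloor/n\ge n/4$. ∎

Since $\mathrm{price}_\rho(n)$ is nondecreasing in $n$, Propositions 2 and 4 give the limit $3$ in the plane.

### 4.4 Coherence together with Postulate (G6)

With (G6), even in the plane, there is a base for which some input that requires a single step makes the agent relax every sentence.

**Proposition 5.** *For every relaxation of a convex system of dimension $d\ge2$, we have $\mathrm{price}^+_\rho(n)\ge n$.*

*Proof.* Let $\mathbb A$ be the space of monic quadratic polynomials, and write $f_{a,b}(z)=(z-a)(z-b)$. Put $\eta=1/(4n+4)$. Let $Q$ consist of the $f_{a,b}$ with $a<b$ and $a,b\in\{j\pm\eta:j=0,\dots,n+1\}$.

Apply Lemma 5 to $g_i(f)=-f(i)$ for $i=1,\dots,n$, with $\varepsilon<1/4$ small enough to preserve all signs on $Q$. Then $f_{a,b}\in Q$ violates $\varphi_i$ exactly when $a<i<b$. We identify $\varphi_i$ with $i$, and consider a coherent scheme that satisfies (G6).

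Let $A_i$ be the convex hull of the points of $Q$ that violate $i$. Then $i\in S(A_i)$. The point $f_{i-\eta,i+\eta}$ shows that $\mathrm{opt}(A_i)=1$. Write the maximal run of consecutive integers in $S(A_i)$ that contains $i$ as $\{L_i+1,\dots,R_i-1\}$.

Choose $i$ whose run is longest, and put $L=L_i$ and $R=R_i$. It suffices to prove that $L=0$ and $R=n+1$, for then $S(A_i)$ is the whole base.

Suppose that $R\le n$. The case $L\ge1$ is symmetric. Put $L'=L_R$ and $R'=R_R$. We have $R'>R$, and the chosen run is longest, so
$$L<L'<R<R'.$$
In particular $1\le L'\le n$. Consider the four points
$$x=f_{L+\eta,\,R-\eta},\quad x^+=f_{L+\eta,\,R+\eta},\quad y=f_{L'+\eta,\,R'-\eta},\quad y^+=f_{L'-\eta,\,R'-\eta}.$$

The segment $B=[x,x^+]$ lies in $A_i$. The point $x$ is a model of $T\circ A_i$. The point $x^+$ is not, because it violates $R\notin S(A_i)$. By (G6), $x^+$ is not a model of $T\circ B$. All the sentences other than $R$ that $x^+$ violates belong to $S(A_i)\subseteq S(B)$. Hence $R\notin S(B)$.

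The same argument, applied to $B'=[y,y^+]\subseteq A_R$, gives $L'\notin S(B')$.

Let $C=\mathrm{conv}(B\cup B')$. By coherence, $S(C)\subseteq S(B)\cap S(B')$, so $S(C)$ contains neither $L'$ nor $R$. Since $T\circ C$ is consistent, some point of $C$ satisfies both $\varphi_{L'}$ and $\varphi_R$.

However, for each of the four points $f$, one of the values $f(L')$ and $f(R)$ is at most $-(1-\eta)^2\le-49/64$. The other has absolute value at most $(n+1)\eta=1/4$. Thus $g_{L'}+g_R>1/2$ at the four points. It follows that $\tilde g_{L'}+\tilde g_R>0$ on $C$, so no point of $C$ satisfies both sentences. This contradiction proves the proposition, and completes the proof of Theorem 3. ∎

## 5 Related work

The closest work is [1], from which we take the framework and the two conditions. Its companion paper on description logics [2] minimizes the number of steps without imposing coherence. When the relaxation is deletion, a minimal scheme selects a largest subbase consistent with the input, as in cardinality-based base revision [15].

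Later general theories of belief change describe which operators satisfy given postulates. Delgrande, Peppas and Woltran [6] use an additional acyclicity postulate. Falakh, Rudolph and Sauerwald [7] characterize AGM revision in all Tarskian logics. Grimaldi, Martinez and Rodriguez [9] give an abstract semantics for several kinds of change. These results do not compare the amount of weakening with the least possible amount. To our knowledge, neither the existence question of Theorem 2 nor the price of coherence has been studied before.

Coherence is a counterpart, for relaxations, of the antitony property of severe withdrawal, studied by Rott and Pagnucco [18]. For its relation to base contraction, see Garapa, Fermé and Reis [8]. Severe withdrawal is well known to discard many beliefs. Corollary 1 is a quantitative analogue of this observation, while Theorem 3 shows that the size of the loss depends on the logic and on (G6). The nested construction in Theorem 1 is a system of spheres in the style of Grove [10]. The condition in Theorem 2 parallels the median property of Nehring and Puppe [16], under which majority voting issue by issue is consistent.

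A coherent scheme also resembles a *universal* solution in the sense of Jia, Lin, Noubir, Rajaraman and Sundaram [12], which is fixed before the demand is known. Their bounds for universal set cover involve the square root of the number of elements to be covered. Here the parameter is the number of sentences, the general answer is linear, and the square root comes from planarity.

Several standard tools enter Section 4.2, besides those credited there. Orderings like the one in Lemma 4 are used in geometric set cover [19]. The passage from weighted averages to a distribution of solutions follows the pattern of Carr and Vempala [4], and rounding at the threshold $1/3$ is Hochbaum's method [11].

## 6 Conclusion

We have obtained three results on finite consistent bases, each valid for every relaxation. First, minimality and coherence are compatible exactly when every conflict consists of a single sentence. Second, in the four logics of Corollary 1, coherence costs the largest possible factor $n$. Third, for linear inequalities the price is $1$, asymptotically $3$, $\Theta(\sqrt n)$ or $\Theta(n)$ according to the dimension, and Postulate (G6) raises it to $n$ from dimension two onwards.

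One case of the classification of convex systems remains open. In dimension three without a bound on the width, we only know that the price lies between $\sqrt n$ and $n$. We have also not determined the best constants in dimensions three and above, or the complexity of computing a coherent scheme of least ratio.
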